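# Riemannian Fast Iterative Shrinkage-thresholding without the Safeguard: Global Acceleration for PCA and Failure for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated manifold proximal gradient method (AManPG) of Huang and Wei carries FISTA over to the Stiefel manifold for sparse principal component analysis (PCA). It contains a restarting safeguard, introduced because the problem is nonconvex. This paper asks whether nonconvexity is really what makes the safeguard necessary. For a single loading vector, the answer depends on the $\ell_1$ penalty. Without the penalty, and with a step size of at most an absolute constant times $1/L$, the unguarded method converges from every starting point. It is also globally accelerated on this nonconvex problem: the FISTA coefficients give the rate $O(1/k^2)$, up to a factor polylogarithmic in the initial overlap with the leading eigenvector, and a suitable constant coefficient gives the Lanczos complexity. The proof rests on a discrete modification of Uhlenbeck's integral of the Neumann system. With the penalty, no step size is safe. On one fixed problem in two variables, and for every step size in $(0,1/L]$, some run of the unguarded method has a non-stationary accumulation point.

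## 1 Introduction

Principal component analysis summarizes a data matrix $A$ with $n$ columns by a few orthonormal loading vectors of maximal variance. These vectors are usually dense. To make them easier to interpret, the penalized ScoTLASS model [JTU03] solves
$$\min_{X\in\mathbb R^{n\times p}}\ F(X)=f(X)+\lambda\|X\|_1\quad\text{subject to}\quad X^TX=I_p,\tag{1.1}$$
where $f(X)=-\|AX\|_{\rm F}^2$. The gradient of $f$ has Lipschitz constant $L=2\|A\|_2^2$, and $\lambda=0$ is ordinary PCA.

Chen et al. [CMSZ20] solve (1.1) by proximal steps in the tangent space. Huang and Wei [HW22] combine these steps with the momentum of FISTA [BT09], expressed through the polar retraction and its inverse. Their method, AManPG, takes a step size $\mu\in(0,1/L]$. Since (1.1) is nonconvex, it periodically compares the iterate with a plain descent step and restarts if that step is better. Their convergence theorem is derived from this safeguard.

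It is natural to ask what the safeguard protects against. The experiments in [HW22, Section 4.2] show the unguarded method failing, but they use $\mu=5/(3L)$. At that step size FISTA already diverges on the convex function $Lx^2/2$. So the experiments do not tell us whether the safeguard is needed for small steps, or whether the cause would be the manifold or the penalty.

The existing theory does not decide this. For nonconvex problems in Euclidean space, Li and Lin [LL15] and Liang et al. [LMS19] modify FISTA, while Wen et al. [WCP17] keep the momentum coefficient away from one. Accelerated rates on manifolds are known under geodesic convexity [ZS18, KY22], or under related convexity assumptions in the composite case [FJHY25]. On the sphere, $f$ is geodesically convex only near its minimizers.

For PCA itself, Alimisis and Vandereycken [AV24] and Lu et al. [LDW26] analyze Riemannian gradient methods from general starting points and obtain unaccelerated rates. The closest work to ours is that of Alimisis, Vary and Vandereycken [AVV24]. They prove acceleration for a Nesterov-type method on the Grassmann manifold that uses a geodesic search, needs the spectral gap $\delta$, and starts within $O(\delta^{3/4})$ of the solution. The preconditioned methods of Shao and Chen [SC23] and of Shao, Chen and Bai [SCB25] also have local guarantees. Global acceleration is classical for the Lanczos method [KW92] and for linear recurrences of Chebyshev type [XHD+18]. Those analyses do not cover Riemannian momentum, whose recurrence coefficients depend on the iterates.

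*This paper makes two main contributions.*

First, let $p=1$, $\lambda=0$ and $\mu\le b/L$, where $b>0$ is an absolute constant. Let $\phi_k$ be the angle between the $k$th iterate and the leading eigenvector, and assume only that $\phi_0<\pi/2$. We show that the unguarded method is well defined and converges for arbitrary momentum coefficients in $[0,1]$. With the FISTA coefficients,
$$f(x_k)-\min f\le \frac{\big(2+\log(1/\cos\phi_0)\big)^C}{\mu k^2}$$
for an absolute constant $C$, whatever the spectral gap. With a suitable constant coefficient, the method reaches $\tan\phi_k\le\epsilon$ in $O(\delta^{-1/2}\log(2+\tan\phi_0/\epsilon))$ iterations, where $\delta$ is $2\mu$ times the gap. To the best of our knowledge, these are the first accelerated rates for a Riemannian Nesterov method on the Rayleigh quotient that hold on the whole open hemisphere.

Second, we show that convergence can fail when $\lambda>0$. For $A^TA=\operatorname{diag}(0,1)$, any small fixed $\lambda>0$ and every $\mu\in(0,1/L]$, there is a run with a non-stationary accumulation point. The safeguard therefore cannot be replaced by a smaller step size, even one chosen with full knowledge of $A$ and $\lambda$.

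Section 2 describes the iteration on the sphere. Section 3 treats PCA, Section 4 treats sparse PCA, and Section 5 lists open directions. One lemma is proved in Appendix A.

## 2 Preliminaries on the Sphere

For $p=1$ the feasible set is the unit sphere. The polar retraction and its inverse are
$$R_x(\eta)=\frac{x+\eta}{\|x+\eta\|}\quad(\eta\perp x),\qquad R_x^{-1}(y)=\frac{y}{\langle x,y\rangle}-x\quad(\langle x,y\rangle>0).$$
AManPG with the identity weight and without the safeguard sets $y_0=x_0$ and repeats
$$\begin{cases}\eta_k=\arg\min_{\eta\perp y_k}\ \langle\operatorname{grad}f(y_k),\eta\rangle+\frac1{2\mu}\|\eta\|^2+\lambda\|y_k+\eta\|_1,\\ x_{k+1}=R_{y_k}(\eta_k),\\ y_{k+1}=R_{x_{k+1}}(\beta_k\zeta_k),\qquad \zeta_k=-R_{x_{k+1}}^{-1}(x_k).\end{cases}\tag{2.1}$$
The FISTA coefficients are
$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_0=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2.\tag{2.2}$$
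Since $t_{k+1}-t_k\to1/2$, they satisfy $k(1-\beta_k)\to3$.

For any $\beta_k\in[0,1]$ we have $\langle x_k,x_{k+1}\rangle=(1+\|\zeta_k\|^2)^{-1/2}$, and the last line of (2.1) reads
$$y_{k+1}=\frac{x_{k+1}}{\sqrt{1+\beta_k^2\|\zeta_k\|^2}}+\tau_k\big(\langle x_k,x_{k+1}\rangle x_{k+1}-x_k\big),\qquad \tau_k=\beta_k\sqrt{\frac{1+\|\zeta_k\|^2}{1+\beta_k^2\|\zeta_k\|^2}}\in[\beta_k,1].\tag{2.3}$$

Throughout the paper, $O(\cdot)$ hides absolute constants only.

## 3 Removing the Safeguard for PCA

The results of this section use two assumptions.

**Assumption 3.1.** We have $p=1$ and $\lambda=0$, and $x_0$ is not orthogonal to the leading eigenspace of $A^TA$.

**Assumption 3.2.** We have $\beta_k\in[0,1]$ for all $k$ and $0<\mu\le b/L$, where $b>0$ is a sufficiently small absolute constant.

The proofs place finitely many smallness conditions on $b$. The constants in $O(\cdot)$ do not depend on $b$.

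Let $\sigma_1>\sigma_2$ be the two largest distinct eigenvalues of $A^TA$. (If there is only one eigenvalue, the iterates are constant.) Let $u$ be the normalized projection of $x_0$ onto the leading eigenspace, and let $\phi_k$ be the angle between $x_k$ and $u$. Put
$$B=2\mu(\sigma_1I-A^TA),\qquad \delta=2\mu(\sigma_1-\sigma_2),\qquad \ell=2+\log(1/\cos\phi_0).$$
Then $0\preceq B\preceq bI$. The iterates lie in $\mathbb Ru+\operatorname{range}B$, so we may assume $\ker B=\mathbb Ru$. For a unit vector $x$ define
$$\rho(x)=x^TBx=2\mu(f(x)-f(u)),\qquad g(x)=Bx-\rho(x)x=\mu\operatorname{grad}f(x),$$
and note that $\|g(x)\|^2\le b\rho(x)$. With $\rho_k=\rho(y_k)$ and $c_k=(1+\|g(y_k)\|^2)^{1/2}$, the gradient step is
$$c_kx_{k+1}=y_k-g(y_k)=(1+\rho_k)y_k-By_k.\tag{3.1}$$

### 3.1 Constructing the potential

The usual energy cannot give a global rate, because it does not stop the momentum from carrying the iterates to a saddle point. A different quantity is suggested by the continuous model
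$$\ddot x+\gamma(t)\dot x=-g(x)-\|\dot x\|^2x,$$
a spherical version of the equation in [SBC16]. For $\gamma=0$ this is the integrable Neumann system. One of its integrals, due to Uhlenbeck (see [Mos80]), is
$$\langle u,x\rangle^2-J^TB^{-1}J,\qquad J=\langle u,x\rangle\dot x-\langle u,\dot x\rangle x\in u^\perp .$$
With damping, its derivative is $2\gamma J^TB^{-1}J\ge0$. A trajectory that starts at rest therefore never has less overlap with $u$ than it had initially.

Ragnisco [Rag92] found a discretization of the Neumann system with similar integrals. Iteration (2.1) is a different map, and it requires correction terms. We also need a version with a spectral parameter $s$.

For $0<s\le b$, let $\langle x,y\rangle_s=s\,x^T(B+sI)^{-1}y$. For a unit vector $x$ with $\langle u,x\rangle>0$ and any vector $y$, let
$$m_s(x,y)=\frac{\|x\|_s^2\|y\|_s^2-\langle x,y\rangle_s^2}{s\|x\|_s^2}=\min_{w\in\mathbb R}\ (y-wx)^T(B+sI)^{-1}(y-wx).$$
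The minimizer is $w=\langle x,y\rangle_s/\|x\|_s^2$. For $s=0$ we take limits. Thus $\langle x,y\rangle_0=\langle u,x\rangle\langle u,y\rangle$ and $m_0(x,y)=j^TB^{-1}j$, where $j=y-\frac{\langle u,y\rangle}{\langle u,x\rangle}x$ and the inverse is taken on $u^\perp$. By (3.1), every vector $z$ satisfies
$$|\langle z,\ c_kx_{k+1}-(1+\rho_k)y_k\rangle_s|\le s\|z\|.\tag{3.2}$$

**Lemma 3.1.** *For $s\in[0,b]$, the numbers $m_s=m_s(x,y)$ and $w=\langle x,y\rangle_s/\|x\|_s^2$ satisfy $m_s\le m_0$ and*
$$\|y\|^2-\langle x,y\rangle^2\le2b\,m_s,\qquad (w-\langle x,y\rangle)^2\le(\rho(x)+s)m_s,\qquad \|y\|_s^2=w^2\|x\|_s^2+s\,m_s .$$

*Proof.* By continuity it suffices to take $s>0$. Testing the minimum at $\langle u,y\rangle/\langle u,x\rangle$ gives $m_s\le m_0$. Let $j=y-wx$. The three formulas follow, in order, from $\|j\|^2\le2b\,m_s$, from the Cauchy–Schwarz inequality $\langle j,x\rangle^2\le m_s\,x^T(B+sI)x$, and from $\langle j,x\rangle_s=0$. ∎

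Call a pair $(x,y)$ of unit vectors *admissible* if $\chi=\langle x,y\rangle>0$, $\langle u,x\rangle>0$ and $m_0(x,y)\le2$. For such a pair let $v=R_x^{-1}(y)$ and
$$\tilde\rho(x,y)=x^TBy/\chi=\rho(x)+\langle g(x),v\rangle .$$
Define the potential $\Phi_s$ and the energy $E$ by
$$\begin{aligned}\Phi_s(x,y)&=\big(\alpha(x,y)-m_s(x,y)\big)\|x\|_s^2+(2\chi-1)\langle x,y-x\rangle_s,\\ E(x,y)&=\tilde\rho(x,y)+\log(1+\|v\|^2)+\|g(x)\|^2,\end{aligned}$$
where
$$\alpha=\psi(1+\tilde\rho,\chi)-\|g(x)\|^2,\qquad \psi(r,\chi)=\frac1r-\kappa(r)(2r\chi-r-1),\qquad\kappa(r)=\frac{r-1}{r(r^2+r+2)}.$$
The exact form of $\psi$ matters only for one cancellation in Appendix A.

Lemma 3.1 gives $\|v\|^2=O(b\,m_s)$, and hence
$$\Phi_s(x,y)=\|x\|_s^2\Big(1-m_s+O\big(\rho(x)+\|v\|^2+\sqrt{(\rho(x)+s)m_s}\big)\Big),\tag{3.3}$$
$$E(x,y)=(1+O(\sqrt b))\big(\rho(x)+\|v\|^2\big).\tag{3.4}$$
The error term in (3.3) is $O(\sqrt b)$. In particular, $\Phi_s(x,y)\le2\|x\|_s^2\le 2$.

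### 3.2 Convergence analysis

Write $\Phi_{s,k}$, $E_k$ and $m_{s,k}$ for the values at $(x_k,y_k)$, and let $\hat m_{s,k}=m_s(x_k,x_{k-1})$. By (2.3),
$$m_{s,k}=\tau_{k-1}^2\hat m_{s,k}\le\hat m_{s,k}.$$
The next lemma is the discrete form of the monotonicity described above. It is proved in Appendix A.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, the following hold for every $k$.*

1. *The pair $(x_k,y_k)$ is admissible, $\Phi_{0,k}>0$, $\langle x_k,x_{k+1}\rangle>0$, $\hat m_{0,k+1}\le2$ and $\rho(x_{k+1})\le\rho_k$.*
2. *There is $\vartheta_k\in[1+\rho_k,1+3\rho_k]$ such that, for all $s\in[0,b]$,*
$$\Phi_{s,k+1}\ge\vartheta_k\Phi_{s,k}+\tfrac13(1-\beta_k)\|x_{k+1}\|_s^2\,\hat m_{s,k+1}-O(s).\tag{3.5}$$
3. *We have $E_k=(1+O(\sqrt b))(\rho_k+\|\zeta_k\|^2)$ and $E_{k+1}\le E_k-1.99\,\beta_k(1-\beta_k)\|\zeta_k\|^2$.*

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, iteration (2.1) is well defined, $\sum_k\rho_k\le3\ell$, and $x_k\to u$.*

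*Proof.* The inverse retraction exists by item 1 of Lemma 3.2. By (3.3), $\Phi_{0,0}\ge\frac12\cos^2\phi_0$, so
$$\log(\Phi_{0,k}/\Phi_{0,0})\le2\ell\quad\text{for all }k.\tag{3.6}$$
Now (3.5) with $s=0$ gives $\sum_k\log(1+\rho_k)\le2\ell$, and thus $\sum_k\rho_k\le3\ell$. Finally, $\delta\sin^2\phi_{k+1}\le\rho_k\to0$ and $\cos\phi_k>0$. ∎

If $x_0$ is orthogonal to the leading eigenspace, the theorem applies on the smallest invariant subspace of $A^TA$ containing $x_0$. So the iterates converge to a stationary point for *every* $x_0$.

For rates we need a cross term between position and velocity, as is usual for damped dynamics. Let $\bar x=x-\langle u,x\rangle u$, let $M$ be the inverse of $B+sI$ on $u^\perp$, and put
$$J_k=\langle u,x_k\rangle y_k-\langle u,y_k\rangle x_k,\qquad W_k=\frac{\bar x_k^TMJ_k}{\cos\phi_k}.$$

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, for $s\in[0,b]$ we have $|W_k|\le\sin\phi_k\sqrt{m_{0,k}/(\delta+s)}$ and*
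$$W_{k+1}-W_k\le\frac{\cos\phi_{k+1}}{\cos\phi_k}\hat m_{0,k+1}-\frac{\langle x_k,y_k\rangle-\langle x_k,y_k\rangle_s}{c_k}+\frac{2\rho_k+(1-\beta_k)\sin\phi_{k+1}\sqrt{\hat m_{0,k+1}}}{\sqrt{\delta+s}}.$$
*Moreover, $\cos\phi_{k+1}/\cos\phi_k=1+O(\sqrt{E_k})$.*

*Proof.* Let $\hat J=\cos\phi_k\,x_{k+1}-\cos\phi_{k+1}\,x_k$ and $\hat W=\bar x_{k+1}^TM\hat J/\cos\phi_{k+1}$. The Cauchy–Schwarz inequality gives the bound on $W_k$, and likewise $|\hat W|\le\sin\phi_{k+1}\sqrt{\hat m_{0,k+1}/(\delta+s)}$. By (2.3), $W_{k+1}=\tau_k\hat W$. By (3.1) and the definition of $\hat J$,
$$c_k\hat J=(1+\rho_k)J_k-\cos\phi_k\,By_k,\qquad \frac{\bar x_{k+1}}{\cos\phi_{k+1}}=\frac{\bar x_k}{\cos\phi_k}+\frac{\hat J}{\cos\phi_k\cos\phi_{k+1}}.$$
Consequently,
$$\hat W=\frac{1+\rho_k}{c_k}W_k-\frac{\bar x_k^TMBy_k}{c_k}+\frac{\hat J^TM\hat J}{\cos\phi_k\cos\phi_{k+1}}.$$
Here $1\le(1+\rho_k)/c_k\le1+\rho_k$. Also $\bar x_k^TMBy_k=\langle x_k,y_k\rangle-\langle x_k,y_k\rangle_s$ and $\hat J^TM\hat J\le\hat m_{0,k+1}\cos^2\phi_{k+1}$. This proves the inequality. The last claim follows from (3.1) and Lemma 3.1 with $s=0$. ∎

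**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\beta_k=1-\gamma$ for a constant $\gamma\in(0,1]$. Then*
$$\tan^2\phi_k\le2\Big(1+\frac{\min\{\gamma,\delta/\gamma\}}{400}\Big)^{-k}\tan^2\phi_0 .$$
*In particular, $\gamma=\sqrt\delta$ gives the factor $(1+\sqrt\delta/400)^{-k}$.*

*Proof.* Take $s=0$, and abbreviate $S=\sin\phi_{k+1}$ and $\hat m=\hat m_{0,k+1}$. Dividing (3.5) by $\Phi_{0,k+1}\le2\cos^2\phi_{k+1}$ gives
$$\log\Phi_{0,k+1}-\log\Phi_{0,k}\ge\rho_k/2+\gamma\hat m/6 .$$
By (3.1) and Lemma 3.1, $\|\bar y_k-\bar x_{k+1}\|=O(bS)$ and $\|\bar x_k-\bar x_{k+1}\|=O(\sqrt{b\hat m})$. Hence $\langle\bar x_k,\bar y_k\rangle/c_k\ge\frac34S^2-\hat m$. Since $\gamma S\sqrt{\hat m/\delta}\le S^2/4+\gamma^2\hat m/\delta$, Lemma 3.3 yields
$$W_{k+1}-W_k\le-S^2/2+(3+\gamma^2/\delta)\hat m+2\rho_k/\sqrt\delta .$$
Put
$$\nu=\tfrac1{50}\min\{\gamma,\delta/\gamma\}\le\tfrac1{50}\sqrt\delta,\qquad \Lambda_k=-\log\Phi_{0,k}+\nu W_k,\qquad D_k=\sin^2\phi_k+m_{0,k}.$$
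The two estimates combine to give
$$\Lambda_{k+1}\le\Lambda_k-\tfrac\nu2D_{k+1}.\tag{3.7}$$

By (3.3), $\Phi_{0,k}=\cos^2\phi_k\,(1-m_{0,k}+O(\sqrt b)D_k)$. By Lemma 3.3, $|\nu W_k|\le D_k/100$. These two facts imply the following.

- We have $\Lambda_k\ge-\log\cos^2\phi_k-\frac1{50}\sin^2\phi_k$, so $e^{\Lambda_k}-1\ge\frac{49}{50}\tan^2\phi_k$.
- If $D_k\le1/4$, then $\Lambda_k\le2D_k$. So in every case $D_k\ge(1-e^{-\Lambda_k})/4$.
- Since $m_{0,0}=W_0=0$, we have $e^{\Lambda_0}-1\le1.1\tan^2\phi_0$.

The second item and (3.7) give $e^{\Lambda_k}-1\ge(1+\nu/8)(e^{\Lambda_{k+1}}-1)$. The other two items finish the proof. ∎

### 3.3 The rate with the FISTA coefficients

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\beta_k$ is given by (2.2). There is an absolute constant $C$ such that*
$$f(x_k)-f(u)\le\frac{\ell^{C}}{\mu k^2}\qquad\text{for all }k\ge1.$$

For a uniformly random $x_0$ we have $\ell=O(\log(n/\epsilon))$ with probability at least $1-\epsilon$.

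*Proof.* Beyond an absolute index we have $2/k\le1-\beta_k\le4/k$. Item 3 of Lemma 3.2 then gives, after enlarging that index,
$$E_{k+1}\le E_k-\frac{5.9}k\|\zeta_k\|^2,\qquad \rho_k+\|\zeta_k\|^2\ge0.99E_k.\tag{3.8}$$
Thus $(k+1)E_{k+1}\le kE_k+12\rho_k$, and $E_k=O(\ell/k)$ by Theorem 3.1.

Let $K=\lceil\ell^a\rceil$, where $a$ is a large absolute constant. No implied constant below depends on $a$. Since $\ell\ge2$, we can make $\ell^2/\sqrt K$ as small as we wish. We claim that
$$E_{KT}\le\max\{K^2/T^2,\ E_T/K^2\}\qquad\text{for every integer }T\ge K^3.\tag{3.9}$$
This implies the theorem. Indeed, $T^2E_T\le K^4$ holds for $T=K^3$, and by (3.9) it holds for all higher powers of $K$. Since $E_k$ is nonincreasing and at most one, $k^2E_k\le K^6$ for all $k$. Finally, $f(x_k)-f(u)\le E_k/\mu$ by (3.4).

To prove (3.9), set $s=K/T^2$ and $q_k=\|x_k\|_s^2$. For $k\ge T$ we have $E_k+s=O(K^{-2})$, so (3.3) gives
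$$h_k:=\frac{\Phi_{0,k}}{\cos^2\phi_k}=1-m_{0,k}+O(1/K),\qquad \Phi_{s,k}=q_k(1-m_{s,k})+O(1/K).\tag{3.10}$$

*Step 1: $q_k$ is not small on average.* In this step, sums run over $T<k\le2T$. In this range (3.5) gives
$$\log(\Phi_{0,k}/\Phi_{0,k-1})\ge \frac{m_{0,k}}{3Th_k}.$$
Since $h_k+m_{0,k}\ge1/2$, (3.6) yields $\sum1/h_k\le13\ell T$. By the Cauchy–Schwarz inequality, $\sum h_k\ge T/(13\ell)$.

The points $x_{k-1}$, $y_{k-1}$ and $x_k$ are within $O(1/K)$ of each other, and $\hat m_{0,k}=m_{0,k}+O(1/T)$. Lemma 3.3 therefore gives
$$W_k-W_{k-1}\le q_k-h_k+O(1/K)+O\big((\rho_{k-1}+1/T)/\sqrt s\big).$$
Summing, and using $|W_k|=O(1/\sqrt s)$ and $\sum\rho_k\le3\ell$, we obtain
$$\sum q_k\ge\frac T{13\ell}-O\Big(\frac{\ell T}{\sqrt K}\Big)\ge\frac T{15\ell}.\tag{3.11}$$

*Step 2: $\Phi_{s,k}$ has little room to grow after time $2T$.* Since $m_{s,k}\le m_{0,k}$ and $h_k>0$, (3.10) gives $\Phi_{s,k}\ge-O(1/K)$. So (3.5) implies
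$$\Phi_{s,k}\ge\Phi_{s,k-1}+\tfrac13(1-\beta_{k-1})q_km_{s,k}-O(\rho_{k-1}/K+s).\tag{3.12}$$
Over $T<k\le KT$ the error terms sum to $O(\ell/K)$. Up to this total error, $\Phi_{s,k}$ is nondecreasing.

Sum (3.12) over $T<k\le2T$, and use $q_km_{s,k}=q_k-\Phi_{s,k}+O(1/K)$ and (3.11). This gives
$$\Phi_{s,2T}\ge\frac1{45\ell}-\frac13\Phi_{s,2T}-O(\ell/K).$$
Hence $2q_k\ge\Phi_{s,k}\ge1/(70\ell)$ for $2T\le k\le KT$. We may now divide (3.12) by $\Phi_{s,k}$, take logarithms and sum. Since $\Phi_{s,k}\le2$, the result is
$$\sum_{k=2T}^{KT}\frac{m_{s,k}}k=O(\log\ell).\tag{3.13}$$

*Step 3: the energy decays faster than $k^{-2}$.* We may assume $E_{KT}>K^2/T^2=Ks$. For $2T\le k\le KT$ let $\omega_k=\langle x_k,y_k-x_k\rangle_s/q_k$. Lemma 3.1 gives
$$\omega_k=O(\sqrt{E_k}),\qquad \omega_k^2=O(E_k^2+E_km_{s,k}).$$
For $k<KT$, use (3.2), the last identity of Lemma 3.1 and $1/q_k=O(\ell)$ to get
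$$\frac{\langle x_{k+1},x_k\rangle_s}{q_{k+1}}=\frac{c_k}{(1+\rho_k)(1+\omega_k)}+O(s\ell)=1-\omega_k+\omega_k^2-\rho_k+O(b+\ell/K)E_k .$$
Take the $s$-inner product of (2.3) with $x_{k+1}$ and insert this expression. Since $1-\tau_k=O(1/T)$ and $\sqrt{E_k}/T\le E_k/K$, we obtain
$$\omega_{k+1}-\omega_k=\rho_k-\|\zeta_k\|^2-\omega_k^2+O(b+\ell/K)E_k .$$
With the second inequality in (3.8), this gives
$$2\|\zeta_k\|^2\ge(0.98-O(m_{s,k}))E_k-(\omega_{k+1}-\omega_k).$$
The first inequality in (3.8) then yields
$$\log\frac{E_{k+1}}{E_k}\le-\frac{2.8}k+2.95\,\frac{\omega_{k+1}-\omega_k}{kE_k}+O\Big(\frac{m_{s,k}}k\Big).\tag{3.14}$$

We sum over $2T\le k<KT$ and treat the middle term by parts. Because $E_k$ is nonincreasing,
$$|\omega_{k+1}|\,\Big|\frac1{kE_k}-\frac1{(k+1)E_{k+1}}\Big|=O\Big(\frac{E_{KT}^{-1/2}}{k^2}+\frac{E_{k+1}^{-1/2}-E_k^{-1/2}}T\Big).$$
Including the boundary terms, the middle term of (3.14) therefore contributes $O(E_{KT}^{-1/2}/T)=O(1)$. By (3.13),
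$$\log(E_{KT}/E_{2T})\le-2.8\log K+O(\log\ell)\le-2\log K$$
when $a$ is large. This proves (3.9). ∎

## 4 Necessity of the Safeguard for Sparse PCA

In this section $n=2$, $p=1$ and $A^TA=\operatorname{diag}(0,1)$, so $L=2$. The step size $\mu\in(0,1/2]$ is arbitrary, and $\beta_k$ is given by (2.2). The notation is independent of Section 3.

The iterates will swing across a well whose bottom is a kink of the $\ell_1$ norm. A step that lands on the kink at the right moment leaves them with enough energy to climb to the opposite rim. We prove this by a first-order computation of separatrix splitting, in the manner of Poincaré and Melnikov. A shooting argument then repeats the event indefinitely.

### 4.1 The iteration in angular coordinates

Write $x=(\cos\theta,\sin\theta)$. Near $\theta=0$ the cost is $F_+(|\theta|)$, where
$$F_+(\theta)=\lambda(\cos\theta+\sin\theta)-\sin^2\theta .$$
Every small $\lambda>0$ has the form $\lambda=\sin2\varepsilon/(\cos\varepsilon-\sin\varepsilon)$ with $\varepsilon>0$ small. Then $F_+'(\varepsilon)=0$, and $F_+''<0$ near zero. The only stationary points with $|\theta|\le\varepsilon$ are the local minimizer $0$ and the local maximizers $\pm\varepsilon$.

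The subproblem in (2.1) is one-dimensional. Its optimality condition shows that the proximal step and the retraction together send a small angle $\theta$ to
$$\operatorname{sign}(\theta)\max\{|\theta|-\arctan(\mu F_+'(|\theta|)),\,0\}.$$
Substitute $\theta=\varepsilon(1-\xi)$. The kink is now at $\xi=1$, and the maximizers are at $\xi=0$ and $\xi=2$. With $d_k=\xi_k-\xi_{k-1}$, the iteration becomes $\xi_1=\Pi(\xi_0)$ and
$$\xi_{k+1}=\Pi\big(\xi_k+\varepsilon^{-1}\arctan(\beta_{k-1}\tan(\varepsilon d_k))\big),\tag{4.1}$$
where
$$\Pi(y)=\min\{T(y),1\}\ \ (y\le1),\qquad\Pi(2-y)=2-\Pi(y),\qquad T(y)=y+\varepsilon^{-1}\arctan\big(\mu F_+'(\varepsilon-\varepsilon y)\big).$$
The iteration commutes with the reflection $\xi\mapsto2-\xi$.

We will construct an orbit in $[0,2]$, so we may clip all other iterates to $[-1,3]$. Each $\xi_k$ is then a continuous function of $\xi_0$. On the range involved, $T(0)=0$ and $T'>1$. In particular, $\Pi$ is nondecreasing and $\Pi(\xi)>\xi$ on $(0,1)$.

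We have $F_+''(\varepsilon)=-2+O(\varepsilon)$ and $F_+'''(\varepsilon)=3\sin2\varepsilon$, and $F_+^{(4)}=8+O(\varepsilon)$ on this range. With $r=T'(0)=1+\mu(2+O(\varepsilon))$, it follows that
$$T(y)=ry+\mu\varepsilon^2\big(3y^2-\tfrac43(1+2\mu^2)y^3\big)+O(\mu\varepsilon^3)\quad\text{in the }C^2\text{ norm}.$$
Let $q=\sqrt{1-1/r}\le3/4$. Define $V$ on $[0,1]$ by $V(0)=0$ and $V'(\xi)=\xi-T^{-1}(\xi)$. Inverting the expansion gives, uniformly in $\mu$,
$$V(\xi)=q^2\big(\tfrac12\xi^2+\varepsilon^2P(\xi)\big),\qquad P(\xi)=p_3\xi^3+p_4\xi^4+Q(\xi),\qquad p_3=\frac1{2r^2},\quad p_4=-\frac{1+2\mu^2}{6r^3},$$
where $Q(0)=Q'(0)=Q''(0)=0$ and $Q'''=O(\varepsilon)$. Note that $\Pi(y)=1$ exactly when $|y-1|\le V'(1)$.

We say that an orbit *turns* after time $m$ if, for some $k>m$, we have $d_k>0$ and $\xi_m,\dots,\xi_k>0$. It *escapes* if, for some $k>m$, we have $\xi_k<0$ and $d_m,\dots,d_k<0$. These two conditions are open and mutually exclusive.

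Suppose that $\xi_m=1$, $d_m<0$, $\xi_{m+1}<1$, and that the momentum coefficients are positive from time $m$ on. If the orbit neither turns nor escapes, then $\xi_k>0$ and $d_k<0$ for all $k\ge m$. Indeed, the first violation would produce a turn or an escape within one more step. Such an orbit decreases to a fixed point of $\Pi$ in $[0,1)$, which must be $0$.

### 4.2 Orbits of the limiting iteration

As $k\to\infty$, (4.1) tends uniformly to the *limiting iteration* $\xi_{k+1}=\Pi(\xi_k+d_k)$. On the branch where $\Pi=T$, a state $(\xi,d)$ has the predecessor
$$(\xi^-,d^-)=(\xi-d,\ d-V'(\xi)).\tag{4.2}$$
Let $0<\xi\le1$. The state $(\xi,d)$ is *descending* if it and all its predecessors under (4.2) have $\xi\ge0$ and $d\ge0$. These predecessors then have $\xi>0$, since otherwise the orbit would be the fixed point $(0,0)$. The state is *ascending* if it and all its successors have $\xi>0$ and $d<0$. Put $H(\xi,d)=d^2/2-V(\xi)$.

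**Lemma 4.1.** *Let $\sigma=q$ for a descending state and $\sigma=-q$ for an ascending one. For small $\varepsilon$, uniformly in $\mu$,*
$$d=\sigma\xi(1+O(\varepsilon^2)),\qquad H(\xi,d)=\sigma q^2\varepsilon^2\big(h_\sigma(\xi)+O(\varepsilon)\big),\qquad h_\sigma(\xi)=\frac{p_3\xi^3}{3-\sigma}+\frac{(3-\sigma)p_4\xi^4}{4-3\sigma+\sigma^2}.$$
*Moreover, $h_q(1)+h_{-q}(1)\ge1/70$.*

*Proof.* We have $V'(\xi)/\xi\in[q_-^2,q_+^2]$, where $q_\pm=q(1+O(\varepsilon^2))$. By (4.2), consecutive values of $|d|/\xi$ are related by maps
$$t\mapsto\frac{t+\tilde q^2}{1+t},\qquad\tilde q\in[q_-,q_+].$$
These maps act forward in time on a descending orbit and backward in time on an ascending one. They send $[0,\infty)$ into $[0,1]$, preserve $[q_-,q_+]$, and contract by the factor $1-q_-^2$. The ratio $|d|/\xi$ is the image of arbitrarily many of them, so it lies in $[q_-,q_+]$. This proves the first formula.

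Direct substitution in (4.2) gives
$$(1-q^2)H(\xi,d)-H(\xi^-,d^-)=q^2\varepsilon^2\big[P(\xi-d)-P(\xi)+dP'(\xi)+q^2(P(\xi)-\xi P'(\xi))\big]-\tfrac12q^4\varepsilon^4P'(\xi)^2 .$$
By the first formula, the right side equals
$$q^4\varepsilon^2(1-\sigma)\big(p_3\xi^3+(3-\sigma)p_4\xi^4\big)+O(q^4\varepsilon^3\xi^3).$$
The polynomial $h_\sigma$ satisfies
$$(1-\sigma^2)h_\sigma(\xi)-h_\sigma((1-\sigma)\xi)=\sigma(1-\sigma)\big(p_3\xi^3+(3-\sigma)p_4\xi^4\big).$$
Therefore $\tilde H=H-\sigma q^2\varepsilon^2h_\sigma$ obeys
$$(1-q^2)\tilde H(\xi,d)-\tilde H(\xi^-,d^-)=O(q^4\varepsilon^3\xi^3).$$
Also $\tilde H=O(\xi^2)$ along the orbit.

On an ascending orbit we iterate this relation forward, where $\xi$ shrinks by a factor of at most $1/(1+q_-)$ per step. On a descending orbit we iterate it backward, where the factor is at most $1-q_-$, and we use $(1-q_-)^2<1-q^2$. In both cases the terminal term tends to zero and the geometric series is $O(1/q)$. Hence $\tilde H=O(q^3\varepsilon^3)$, which is the second formula.

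Finally, $1+2\mu^2\le r\le2+O(\varepsilon)$, so
$$h_q(1)+h_{-q}(1)=\frac1{r^2}\Big(\frac3{9-q^2}-\frac{4(1+2\mu^2)}{r(16-q^2+q^4)}\Big)\ge\frac1{r^2}\Big(\frac13-\frac4{15}\Big)\ge\frac1{70}.\qquad∎$$

**Lemma 4.2.** *There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and $\mu\in(0,1/2]$, some numbers $V'(1)<D_1<D_2<1$ have the following properties.*

1. *Under the limiting iteration, the orbit of $(1,-D_1)$ turns and the orbit of $(1,-D_2)$ escapes.*
2. *Every descending state with $1-\xi\in[D_1,D_2]$ satisfies $|\xi+d-1|<V'(1)$.*

*Proof.* The orbit of $(1,-D)$ turns when $D$ is slightly larger than $V'(1)$, and it escapes when $D=2$. By connectedness, it does neither for some $D_*\in(V'(1),2)$. The state $(1,-D_*)$ is then ascending, and $D_*=q(1+O(\varepsilon^2))<1$.

Since $T'\ge1$, two orbits on the branch $\Pi=T$ that are ordered in both $\xi$ and $d$ remain ordered, and the difference of their velocities does not decrease. The velocity along the orbit of $(1,-D_*)$ tends to zero. By comparison, the orbit of $(1,-D)$ turns for $V'(1)<D<D_*$ and escapes for $D_*<D\le2$.

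The descending states with $\xi$ in a compact subset of $(0,1)$ form a compact set. It therefore suffices to prove item 2 for $\xi=1-D_*$ and to choose $D_1<D_*<D_2$ close to $D_*$.

Let $(\xi,d)$ be descending with $\xi=1-D_*$. By Lemma 4.1,
$$\tfrac12(D_*^2-d^2)=V(1)-V(\xi)+O(q^3\varepsilon^2)>0,$$
because $V(1)-V(\xi)\ge q^3/5$. Hence $\xi+d<1$.

Suppose, for a contradiction, that $\xi+d\le1-V'(1)$. Then $\xi'=T(\xi+d)\le1$, and $(\xi',\xi'-\xi)$ is descending. The first formula of Lemma 4.1 gives $\xi'=1+O(\varepsilon^2)$. On $[\xi',1]$ the function $t\mapsto H(t,t-\xi)$ has derivative $T^{-1}(t)-\xi\ge d>0$, so
$$H(\xi',\xi'-\xi)\le H(1,D_*)=H(1,-D_*).$$
But by Lemma 4.1 the left side exceeds the right side by $q^3\varepsilon^2(h_q(1)+h_{-q}(1)+O(\varepsilon))>0$. ∎

### 4.3 Failure of convergence

**Theorem 4.1.** *Let $A^TA=\operatorname{diag}(0,1)$. There is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$ and every $\mu\in(0,1/L]$, there is a starting point for which (2.1)–(2.2) is well defined and $\{x_k\}$ has an accumulation point that is not stationary for (1.1).*

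*Proof.* Fix $\varepsilon<\varepsilon_0$ and $\mu$, and put $a_1=1-D_2$ and $a_2=1-D_1$. A *seed* consists of an index $m$, an interval $J$ of starting points, and an endpoint $t_*\notin J$ of that interval. We require the following, after a reflection if necessary.

- The orbits from $J$ stay in $[0,2]$ up to time $m$ and turn after time $m$.
- The orbit from $t_*$ lies in $[0,1)$ after time $m$ and tends to $0$.

The choice $m=0$, $J=(0,1/2]$, $t_*=0$ is a seed. We show how each seed produces another.

*Choosing the position before landing.* Choose $m'>m$ such that $\xi_k(t_*)<a_1$ for all $k\ge m'$. Shrink $J$ toward $t_*$ so that, on $J$, we have $\xi_{m'}<a_1$ and $\xi_k<1$ for $m<k\le m'$.

After time $m$, each orbit from $J$ is positive and nonincreasing until it turns. From then on $\xi_{k+1}\ge\Pi(\xi_k)>\xi_k$, until the orbit reaches $[1,\infty)$ in finite time.

For every large integer $N$, the continuous function $\max_{m'\le k\le N}\xi_k$ is thus below $a_1$ at $t_*$ and at least $a_2$ at a fixed point of $J$. It therefore maps some compact interval $I_N\subset J$ onto $[a_1,a_2]$. By the monotonicity just described, this maximum equals $\xi_N$ on $I_N$.

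*Landing on the kink.* Let $N\to\infty$, and consider any limit point of states $(\xi_N,d_N)$ with $\xi_0\in I_N$. It has $\xi\in[a_1,a_2]$, and all its predecessors under (4.2) have $\xi\in[0,a_2]$. None of these states has $d<0$: in (4.2) we have $d^-\le d$, so the earlier positions would be unbounded. The limit point is thus descending.

By item 2 of Lemma 4.2, for all large $N$ we have $\xi_{N+1}=1$ throughout $I_N$. The velocity $d_{N+1}=1-\xi_N$ ranges over $[D_1,D_2]$.

*Obtaining the next seed.* Reflect, so that the states at time $N+1$ are $(1,-D)$ with $D\in[D_1,D_2]$. For large $N$ they all have $\xi_{N+2}<1$. By item 1 of Lemma 4.2 and openness, for large $N$ an orbit with $D=D_1$ turns and an orbit with $D=D_2$ escapes.

Hence a component $J'$ of the turning set in $I_N$ has an endpoint whose orbit neither turns nor escapes. That orbit decreases to $0$. We have found a new seed with $J'\subset I_N$ and index $N+1$.

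Repeating the construction gives nested compact intervals $I_{N_1}\supset I_{N_2}\supset\cdots$ with $N_i\to\infty$. The orbit of a common point stays in $[0,2]$, so it is never clipped and is a run of (2.1). It satisfies $|\theta_{N_i}|\in[\varepsilon D_1,\varepsilon D_2]\subset(0,\varepsilon)$ for all $i$. No point in this range is stationary. ∎

The example extends to every $1\le p<n$. Pad $A^TA$ with zeros, and start from the matrix with columns $(x_0,0),e_3,\dots,e_{p+1}$. The subproblem has a unique solution, so that solution is invariant under the sign changes of rows and columns that fix all matrices of this form. Together with tangency, this confines the step to the first two entries of the first column. The polar retraction and its inverse preserve the block form, so these two entries follow (2.1).

## 5 Conclusion and future directions

For one loading vector and small steps, the curvature of the sphere and the saddle points of the variance do not call for a safeguard. The unguarded Riemannian FISTA iteration converges globally and, up to a polylogarithmic factor, keeps the rate it has on convex problems. With an $\ell_1$ penalty, it can fail at every admissible step size.

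Several questions remain. The constants $b$ and $C$ were not made explicit. It would be interesting to reach $b=1$ and the exponent $C=2$ known for the Lanczos method. The positive results cover $p=1$ only, and the block case appears to need a new potential. Finally, Theorem 4.1 does not show that the bad starting points have positive measure. Whether the unguarded method converges almost surely for sparse PCA is left open.

## Appendix A Proof of Lemma 3.2

We argue by induction. Assume that $(x,y)=(x_k,y_k)$ is admissible and that $\Phi_0(x,y)>0$. This holds for $k=0$. By (3.3), it implies $m_0(x,y)\le1+O(\sqrt b)$.

Drop the index $k$, and write $x^+,y^+$ for the next iterates. Put
$$r=1+\rho,\quad g=g(y),\quad g_0=g(x),\quad G^2=\|g\|^2+\|g_0\|^2,\quad e=-\langle g,x\rangle/\chi,\quad\hat\chi=\langle x,x^+\rangle .$$
Let $\hat y=2\hat\chi x^+-x$, which is the value of $y^+$ when $\beta=1$. We first pass from $(x,y)$ to $(x^+,\hat y)$, and then from $(x^+,\hat y)$ to $(x^+,y^+)$.

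*Expansions.* We have $\|v\|^2=O(b)$ and $G=O(b)$. Since $g\perp y$,
$$|e|\le\|g\|\|v\|,\qquad\tilde\rho(x,y)=\rho-e,\qquad\hat\chi=\chi(1+e)/c>0.\tag{A.1}$$
Let $B'=B-\rho I$, so that $B'y=g$. Then
$$\rho(x^+)-\rho=\frac{-2\|g\|^2+g^TB'g}{c^2}=-(2+O(b))\|g\|^2\le0,\qquad \|g(x^+)-g\|=O(b)\|g\|.$$
Next, $B'x=g_0+(\rho(x)-\rho)x$, and $\rho(x)-\rho=-e-\langle g_0,v\rangle=O(\sqrt b\,G)$. Thus
$$\frac{x^TBx^+}{\hat\chi}-\rho=\frac{-\chi e-\langle B'x,g\rangle}{\chi(1+e)}=-e-\langle g_0,g\rangle+O(b)G^2 .$$
Since $\tilde\rho(x^+,\hat y)=2\rho(x^+)-x^TBx^+/\hat\chi$, we conclude that
$$\tilde\rho(x^+,\hat y)=\rho+e-4\|g\|^2+\langle g_0,g\rangle+O(b)G^2.\tag{A.2}$$

*The step with $\beta=1$.* Let $N_s(x,y)=\|x\|_s^2m_s(x,y)$. For $s>0$ this is a Gram determinant divided by $s$, so $N_s(x^+,\hat y)=N_s(x,x^+)$. Substituting $cx^+=(r+s)y-(B+sI)y$ gives
$$c^2N_s(x^+,\hat y)=(r+s)^2N_s(x,y)-(1+r+s)\|x\|_s^2+2(r+s)\chi\langle x,y\rangle_s-s\chi^2.\tag{A.3}$$
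The identity extends to $s=0$ by continuity.

Lemma 3.1 gives $c\langle u,x^+\rangle=r\langle u,y\rangle=(1+O(\sqrt b))\langle u,x\rangle>0$. By (A.3) with $s=0$,
$$m_0(x^+,x)=m_0(x^+,\hat y)=m_0(x,y)+O(\sqrt b)\le2 .$$
Hence $(x^+,\hat y)$ and $(x^+,y^+)$ are admissible.

We claim that
$$c^2\Phi_s(x^+,\hat y)\ge r^2\Phi_s(x,y)-O(s).\tag{A.4}$$
Set
$$\Delta=y-x,\quad \alpha=\alpha(x,y),\quad\hat\alpha=\alpha(x^+,\hat y),\quad z=(2\chi-1)r-1,\quad\hat z=(2\hat\chi-1)r-c .$$
Both $z$ and $\hat z$ are $O(b)$. By (3.2), inside $s$-inner products we may replace $cx^+$ by $ry$, and $c(\hat y-x^+)$ by $\hat zy+c\Delta$, at a cost of $O(s)$. Together with (A.3), this gives
$$c^2\Phi_s(x^+,\hat y)-r^2\Phi_s(x,y)=C_1\|y\|_s^2+C_2\langle y,\Delta\rangle_s+C_3\|\Delta\|_s^2+O(s),$$
where
$$\begin{aligned}C_1&=r^2(\hat\alpha-\alpha)+(\hat z+c)\hat z-z,\\ C_2&=c\hat z+\|g\|^2+2r(r\alpha-1)-\rho z,\\ C_3&=1+r+r(1+z)-r^2\alpha .\end{aligned}$$

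By (A.1),
$$\hat z=z+2r\chi e-\tfrac32\|g\|^2+O(b)G^2,\qquad r\alpha-1=O(b|z|+\sqrt b\,G).$$
Therefore
$$C_2=z+O(\sqrt b)(|z|+G),\qquad C_3=2+O(b).$$

To compute $C_1$, expand $\psi$ at $(r,\chi)$. Its partial derivatives there are
$$\psi_r=-r^{-2}-\kappa(r)(2\chi-1)-\kappa'(r)z=-1+O(b),\qquad\psi_\chi=-2r\kappa(r)=O(b).$$
Using (A.1) and (A.2), we find
$$C_1=\hat z^2+\big[2r\chi+r^2(2\psi_r+\chi\psi_\chi)\big]e+\tfrac32\|g\|^2-\langle g_0,g\rangle+\|g_0\|^2+O(b)G^2 .$$
Since $2r\chi=r+1+z$, the bracket equals
$$r-1-\kappa(r)\,r(r^2+r+2)+O(|z|)=O(|z|).$$
This cancellation is the reason for the choice of $\kappa$. It follows that
$$C_1\ge z^2+\tfrac12G^2-O(\sqrt b)(z^2+G^2).$$
For small $b$ we thus have $C_1,C_3\ge0$ and $C_2^2\le4C_1C_3$. This proves (A.4).

*Reducing the momentum to $\beta$.* Let $q=\|x^+\|_s^2$ and $m=m_s(x^+,\zeta)$, so that $\hat m_{s,k+1}\le m\le3$. Lemma 3.1 gives
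$$\|\zeta\|^2\le2bm,\qquad|\langle x^+,\zeta\rangle_s|\le q\sqrt{(\rho+s)m}.$$
Also $|\langle g(x^+),\zeta\rangle|=O(b)\sqrt{\rho m}$.

Consider the path $y(t)=R_{x^+}(t\zeta)$, which has $y(1)=\hat y$ and $y(\beta)=y^+$. Along it, $N_s(x^+,y(t))=t^2qm/(1+t^2\|\zeta\|^2)$. Hence
$$N_s(x^+,\hat y)-N_s(x^+,y^+)\ge0.95(1-\beta)qm .$$
The derivative of $\Phi_s+N_s$ along the path is, in absolute value, at most
$$(1+O(b))|\langle x^+,\zeta\rangle_s|+O\big(\|\zeta\|^2+|\langle g(x^+),\zeta\rangle|\big)q\le0.55(m+\rho+s)q .$$
By (3.3), $q\le1.1(\Phi_s(x^+,\hat y)+qm)$. Combining these three estimates gives
$$\Phi_s(x^+,y^+)\ge\big(1-\tfrac23(1-\beta)\rho\big)\Phi_s(x^+,\hat y)+\tfrac13(1-\beta)qm-s .$$
Together with (A.4), this is (3.5) with $\vartheta=(1-\frac23(1-\beta)\rho)\,r^2/c^2$. Since $r^2/c^2=1+(2+O(b))\rho$, we have $\vartheta\in[1+\rho,1+3\rho]$. Taking $s=0$ shows that $\Phi_0(x^+,y^+)>0$. This closes the induction and proves items 1 and 2.

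*The energy.* We have $\rho=\rho(x)+e+\langle g_0,v\rangle$ and $1+\|\zeta\|^2=(1+\|v\|^2)c^2/(1+e)^2$. With (3.4), these give $E(x,y)=(1+O(\sqrt b))(\rho+\|\zeta\|^2)$. By (A.1) and (A.2),
$$E(x^+,\hat y)-E(x,y)=-2\|g\|^2+\langle g_0,g\rangle-\|g_0\|^2+O(b)G^2\le-\|g(x^+)\|^2 .$$
On the other hand,
$$\begin{aligned}E(x^+,y^+)-E(x^+,\hat y)&=-(1-\beta)\langle g(x^+),\zeta\rangle+\log\frac{1+\beta^2\|\zeta\|^2}{1+\|\zeta\|^2}\\&\le\|g(x^+)\|^2-(1-\beta)\Big(\frac{1+\beta}{1+\|\zeta\|^2}-\frac{1-\beta}4\Big)\|\zeta\|^2 .\end{aligned}$$
For small $b$, the last parenthesis is at least $1.99\beta$ on $[0,1]$. Adding the two inequalities proves item 3. ∎
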